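# The Phase Diagram of Spurious Clusters in High-Dimensional Dirichlet Process Bernoulli Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent class models for multivariate binary data can report clusters that do not exist. Zhou, Gu and Dunson (2025) showed that, for $N$ vectors of $p$ fair coin tosses, the posterior isolates every observation as $p\to\infty$ with $N$ fixed. We determine how far this curse of dimensionality extends when $N$ and $p$ both diverge. The setting is a Dirichlet process prior with fixed concentration $\alpha$, uniform priors on the success probabilities, and data from one class whose probabilities are bounded away from zero and one. For fair coins, the curse has a sharp threshold at $p=2N$. Below it, the number of clusters is not monotone in $p$. It is an explicit multiple of $\log N$ until $p\approx5.18\log N$. Spurious clusters then disappear one size at a time, through infinitely many phase transitions. When $p/N\to\gamma\in(0,2)$, a $\mathrm{Poisson}(\alpha e^\gamma)$ number of singletons remains. We obtain the corresponding diagram, off its phase boundaries, for every one-class truth in this setting. The curse requires the truth to lie within Kullback–Leibler divergence $(1+o(1))(\log N)/(2N)$ per coordinate of fair coins.

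## 1 Introduction

Latent class models are a standard tool for clustering species records, genotypes and questionnaire responses. The number of classes is rarely known, so it is often inferred under a Dirichlet process prior (Antoniak, 1974). A basic test of this procedure is whether it returns one cluster when the population is homogeneous.

Two lines of work show that it can fail this test. The first fixes the dimension $p$ and lets the sample size $N$ grow. Miller and Harrison (2013, 2014) proved inconsistency for the number of components, and Alamichel et al. (2022) extended this to further priors. Yang et al. (2019) bounded the posterior odds of consecutive cluster counts. Ascolani (2026) proved logarithmic growth of the posterior number of clusters when the truth is a finite mixture. Consistency can be restored in some settings by learning or shrinking the concentration parameter (Ascolani et al., 2023; Ohn and Lin, 2023).

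The second line fixes $N$ and lets $p$ grow. Chandra, Canale and Dunson (2023) showed that Gaussian mixture posteriors can collapse to one cluster or to $N$ singletons, and conjectured that this behavior sets in quickly as $p$ increases. Zhou, Gu and Dunson (2025, Section 4.1) proved collapse to singletons for a Bernoulli mixture fitted to fair coin tosses, under any partition prior with full support. That example motivates their latent class regression model with binary profiles. It leaves open how large $p$ must be and whether fair coins are representative. It also leaves open what happens between the two asymptotic regimes.

We answer these questions for their Bernoulli model with a one-class truth and a Dirichlet process prior of fixed concentration $\alpha$, letting $N$ and $p$ diverge at any relative rate. For fair coins, the posterior number of clusters $K$ behaves as follows.

| Dimension | Posterior behavior |
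|---|---|
| $p/\log N\to c<c_\infty\approx5.18$ | $K/\log N\to\alpha\kappa(c)$, with $\kappa$ explicit |
| $p/\log N\to c\in(c_{k+1},c_k)$ | $K-1$ is $\mathrm{Poisson}\big(\alpha(1+\frac12+\dots+\frac1k)\big)$ |
| $p/\log N\to\infty$ and $p/N\to\gamma<2$ | $K-1$ is $\mathrm{Poisson}(\alpha e^\gamma)$ |
| $\liminf p/N>2$ | $K=N$ |

Here $c_1=\infty$, $c_2\approx35.3$, $c_3\approx20.9$ and $c_k\downarrow c_\infty$. The result of Zhou, Gu and Dunson therefore extends to $p\ge(2+\epsilon)N$, and the constant $2$ cannot be lowered. For general one-class truths we find the exact first-order boundary of the curse. For truths at a fixed distance from fair coins, large dimension is a blessing: the posterior selects one cluster. To our knowledge, these thresholds and growing-dimension limit laws are new.

Several ingredients come from elsewhere. We use the Poisson structure of the prior (Arratia, Barbour and Tavaré, 1992) and the testing method of Schwartz (1965). Splitting off one observation is the device of Miller and Harrison and of Zhou, Gu and Dunson. The function $\kappa$ is a sparse mixture detection boundary of the kind found by Ingster (1997), Donoho and Jin (2004) and Cai and Wu (2014). Our truncated second moment argument is of the type used by Butucea and Ingster (2013). The main additional task is to control all partitions simultaneously, in every dimension.

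Section 2 formulates the model, Section 3 states the results, and Section 4 discusses their scope. The appendices contain the intuition and the proofs.

**Notations.** We write $[N]=\{1,\dots,N\}$, $\ell=\log N$ and $H_k=\sum_{m\le k}1/m$. The Kullback–Leibler divergence of $\mathrm{Bernoulli}(a)$ from $\mathrm{Bernoulli}(u)$ is $\mathrm{kl}(a,u)$. The letter $C$ denotes positive constants that do not depend on $N$ and may change between lines. "W.h.p." means with probability tending to one under the true distribution.

## 2 Model Formulation

For $\mathbf a\in[0,1]^p$, let $P_{\mathbf a}=\bigotimes_i\mathrm{Bernoulli}(a_i)$. The observations $\mathbf y=(\mathbf y^{(1)},\dots,\mathbf y^{(N)})$ are i.i.d. from $P^*=P_{\mathbf a^*}$.

The fitted model draws a partition $\mathcal Z$ of $[N]$ with prior probability
$$\Pi(\mathcal Z)\propto\prod_{B\in\mathcal Z}\alpha\,(|B|-1)!.$$
Each cluster receives an independent parameter $\mathbf a$, uniform on $[0,1]^p$, and its members are i.i.d. from $P_{\mathbf a}$. A cluster $B$ of size $m$, with column sums $t_i(B)=\sum_{n\in B}y_i^{(n)}$, has marginal likelihood
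$$Q_m(\mathbf y^B)=\prod_{i=1}^p\frac{t_i(B)!\,(m-t_i(B))!}{(m+1)!}.$$

Let $m_1\ge\dots\ge m_K$ be the cluster sizes, with $m_2=0$ if $K=1$. Let $M_m$ count the clusters of size $m$ that remain after one largest cluster is deleted, and write $\mathbf M=(M_1,M_2,\dots)$.

**Assumption 1.** We have $N\to\infty$ and $p=p_N\to\infty$. The constants $\alpha>0$ and $\eta>0$ are fixed. The true probabilities $a_i^*\in[\eta,1-\eta]$ may depend on $N$.

All limits of posterior quantities hold in probability under the true distribution. Two divergences measure the distance from fair coins:
$$\Delta=\frac1p\sum_i\mathrm{kl}(\tfrac12,a_i^*),\qquad \bar\Delta=\frac1p\sum_i\mathrm{kl}(a_i^*,\tfrac12).$$
Their power series in $2a_i^*-1$ give
$$\frac1{2p}\sum_i(2a_i^*-1)^2\le\bar\Delta\le\Delta\le\frac Cp\sum_i(2a_i^*-1)^2.\tag{1}$$

## 3 Limiting Behavior of the Posterior

### 3.1 The Boundary of the Curse of Dimensionality

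The onset of the curse is governed by
$$\theta_N=\frac{2N}{p}+\frac{2N\bar\Delta}{\log N}.$$

**Theorem 1.** *Let Assumption 1 hold and $p/\log N\to\infty$.*

*(i) If $\limsup\theta_N<1$, then $\Pi(K=N\mid\mathbf y)\to1$.*

*(ii) If $\liminf\theta_N>1$ and $\liminf p\Delta/\log N>1$, then $\Pi(K=1\mid\mathbf y)\to1$.*

*(iii) If $\liminf\theta_N>1$ and $\limsup p\Delta/\log N<1$, then $p<4N$ eventually and $\Pi(m_2\le1\mid\mathbf y)\to1$. The total variation distance between the posterior law of $K-1$ and $\mathrm{Poisson}(\alpha e^{p/N})$ tends to zero.*

For fair coins, $\theta_N=2N/p$. The transition at $p=2N$ is abrupt: on one side the number of clusters is bounded in probability, and on the other it equals $N$.

### 3.2 Logarithmic Dimension

Suppose now that $p/\log N\to c<\infty$ and that the empirical distribution of the $a_i^*$ converges weakly to $F$. Put $\Delta_F=\int\mathrm{kl}(\frac12,u)F(du)$ and
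$$d_m=\frac1{m(m+1)}\sum_{t=0}^m\log\frac{2^m}{(m+1)\binom mt},\qquad c_m=\frac1{\Delta_F+d_m},$$
with $1/0=\infty$ and $c_0=\infty$. The numbers $d_m$ increase strictly from $d_1=0$ to $d_\infty=\log2-\frac12$ (Lemma 1). Hence $c_m$ decreases to $c_\infty=1/(\Delta_F+d_\infty)$. Define also
$$\varphi_r(a,u)=\log\{a^ru^{1-r}+(1-a)^r(1-u)^{1-r}\},\qquad\psi(r)=\int\!\!\int_0^1\varphi_r(a,u)\,da\,F(du),$$
$$\kappa(c)=\max_{1\le r\le2}\frac{r-1-c\,\psi(r)}r.$$

**Theorem 2.** *Let Assumption 1 hold, with $p/\log N\to c<\infty$ and $F$ as above.*

*(i) If $c<c_\infty$, then $0<\kappa(c)\le\frac12$, and for every $\delta>0$,*
$$\Pi\big(|K/\log N-\alpha\kappa(c)|>\delta\mid\mathbf y\big)\to0.$$

*(ii) If $c_{k+1}<c<c_k$ for an integer $k\ge0$, then the posterior law of $\mathbf M$ converges in total variation. In the limit, $M_1,\dots,M_k$ are independent with $M_m\sim\mathrm{Poisson}(\alpha/m)$, and $M_m=0$ for all $m>k$.*

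Thus spurious clusters of size $m$ occur at the prior rate $\alpha/m$ until $p$ reaches $c_m\log N$, and then they vanish. Singletons are the last to go. For fair coins $c_1=\infty$, so they never do.

### 3.3 The Extent of the Curse

The following corollary puts no condition on the relative growth of $N$ and $p$.

**Corollary 1.** *Let Assumption 1 hold.*

*(i) If $\limsup\theta_N<1$, then $\Pi(K=N\mid\mathbf y)\to1$. If $\liminf\theta_N>1$, then $m_1/N\to1$ in posterior probability.*

*(ii) If $\Delta$ is bounded away from zero and $\liminf p\Delta/\log N>1$, then $\Pi(K=1\mid\mathbf y)\to1$.*

By (i), collapse to singletons requires both $p\ge(2-o(1))N$ and $\bar\Delta\le(1+o(1))(\log N)/(2N)$, and both constants are sharp. Part (ii) has no upper bound on $p$. For example, if every $a_i^*$ equals $0.49$ instead of $0.5$, then for large $N$ no dimension is high enough to produce the curse.

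## 4 Discussion

In this model, over-clustering has different causes in low and high dimension. In low dimension, the data cannot rule out the small clusters that the prior proposes. In high dimension, estimating $p$ parameters costs more than the prior's preference for a single cluster, provided the prior predictive distribution is almost exactly the truth.

Our results have several limits. First, they concern a one-class truth and uniform parameter priors, as in the example of Zhou, Gu and Dunson. Second, unlike that example, they use a specific partition prior, on which the thresholds depend. Third, we do not describe the phase boundaries themselves or give finite-sample error bounds. Multi-class truths and priors on $\alpha$ are natural next cases.

## Appendix A. Intuition behind the Theorems

Relative to the singleton partition, the one-cluster partition gains about $N\log N$ in log prior probability and $Np\bar\Delta$ in fit. It loses about $\frac p2\log N$ by estimating $p$ parameters. The ratio of gain to loss is $\theta_N$.

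A genuine cluster of size $m$ has log likelihood ratio about $mp(\Delta+d_m)$ against $P^*$. Searching for it among $N^m$ subsets costs $m\log N$. When $c<c_m$ it is undetectable, so the posterior keeps the prior rate of such clusters. When $c<c_\infty$, all sizes up to about $N^{\kappa(c)}$ are undetectable, and summing the rates $\alpha/m$ gives $\alpha\kappa(c)\log N$.

## Appendix B. Preliminaries

It suffices to prove each assertion along a further subsequence of any given subsequence. We use this freely. Expectation under the truth is denoted by $\mathbb E$.

Let $b_{m,i}$ be the $\mathrm{Binomial}(m,a_i^*)$ mass function. For $|B|=m$, define
$$L(B)=\frac{Q_m(\mathbf y^B)}{\prod_{n\in B}P^*(\mathbf y^{(n)})}=\prod_{i=1}^p\frac1{(m+1)\,b_{m,i}(t_i(B))},$$
so that $\mathbb EL(B)=1$. Write $t_i=t_i([N])$, and let $Q_{\mathcal Z}$ be the marginal law of $\mathbf y$ given $\mathcal Z$. The prior and posterior odds against the one-cluster partition are
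$$\omega(\mathcal Z)=\frac{\Pi(\mathcal Z)}{\Pi(\{[N]\})},\qquad W(\mathcal Z)=\omega(\mathcal Z)\frac{\prod_{B\in\mathcal Z}L(B)}{L([N])}.$$
For a family of partitions, or a value of $\mathbf M$, we sum these odds over the partitions concerned.

A family is *negligible* if its $W$ tends to zero in probability. Its posterior probability then tends to zero as well. It suffices that $\mathbb E[1_{\mathcal A}W]\to0$ for an event $\mathcal A$ that holds w.h.p.

There are $N!/(m_1!\prod_mm!^{M_m}M_m!)$ partitions with counts $\mathbf M$ and a marked largest cluster. Therefore
$$\omega(\mathbf M)\le\frac N{m_1}\nu(\mathbf M),\qquad\nu(\mathbf M):=\prod_m\frac{(\alpha/m)^{M_m}}{M_m!},\tag{2}$$
with equality if $m_1>m_2$. The normalizing constant of the prior gives, for fixed $z>0$,
$$\sum_{\mathcal Z}\omega(\mathcal Z)z^K=\frac{z\alpha(z\alpha+1)\cdots(z\alpha+N-1)}{\alpha(N-1)!}=O(N^{z\alpha}).\tag{3}$$

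**Lemma 1.** *(a) We always have $L([N])\ge(C\sqrt N)^{-p}$.*

*(b) There is $\rho<1$ such that $\mathbb EL(B)^{1/2}\le\min\{\rho,Cm^{-1/4}\}^p$ whenever $|B|=m\ge2$. Also $\mathbb EL(\{n\})^{1/2}\le e^{-p\Delta/C}$.*

*(c) Under $Q_m$, the variable $m^{-1}\log L(B)$ is a sum of $p$ independent terms bounded uniformly in $m$, and its mean is $p(\Delta+d_m)$. The sequence $d_m$ increases strictly to $\log2-\frac12$.*

*Proof.* Part (a) follows from $b_{N,i}\le C/\sqrt N$.

In (b), column $i$ contributes the factor $\sum_t\sqrt{b_{m,i}(t)/(m+1)}$. Cauchy–Schwarz with weights $1+(t-ma_i^*)^2/m$ bounds this by $Cm^{-1/4}$. For fixed $m\ge2$, no binomial law is uniform, so by compactness the factor is bounded away from one. For $m=1$, it is at most $1-(2a_i^*-1)^2/8$, and we apply (1).

In (c), boundedness follows from $\eta^m\le b_{m,i}\le1$. Let $(Y_1,\dots,Y_m)$ be one column under $Q_m$. Its divergence from the uniform law on $\{0,1\}^m$ is $md_m$, and each $Y_j$ has mean $\frac12$. This gives the stated mean.

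By the chain rule, $d_m$ is the average over $j\le m$ of $\log2$ minus the conditional entropy of $Y_j$ given $Y_1,\dots,Y_{j-1}$. These terms are nondecreasing by exchangeability, the first is zero, and the second is positive. So $d_m$ increases strictly. The entropy of the column given its parameter is $m/2$, and the mutual information between the two is at most $\log(m+1)$. This gives the limit. ∎

Define
$$\mathcal A_1=\{L(B)\le N^{|B|}\ell\text{ for all nonempty }B\},\qquad q_m=Q_m\big(L(B)\le N^m\ell\big).$$
By Markov's inequality, $\mathcal A_1$ fails with probability at most $\sum_m1/(m!\,\ell)\to0$.

**Lemma 2.** *For every event $\mathcal A$, partition $\mathcal Z$ and count vector $\mathbf M$,*
$$\mathbb E[1_{\mathcal A}W(\mathcal Z)]\le\omega(\mathcal Z)(C\sqrt N)^p\,Q_{\mathcal Z}(\mathcal A),\tag{4}$$
$$\mathbb E[1_{\mathcal A_1}W(\mathbf M)]\le\Big(\frac N{m_1}\Big)^{p+1}\prod_m\frac{(\alpha q_m/m)^{M_m}}{M_m!}.\tag{5}$$

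*Proof.* Changing measure gives
$$\mathbb E[1_{\mathcal A}W(\mathcal Z)]=\omega(\mathcal Z)\,\mathbb E_{Q_{\mathcal Z}}\Big[1_{\mathcal A}\prod_i(N+1)b_{N,i}(t_i)\Big].$$
Lemma 1(a) yields (4).

For (5), keep only the constraints that $\mathcal A_1$ imposes on the clusters other than one largest. Under $Q_{\mathcal Z}$, they hold with probability $\prod_mq_m^{M_m}$. Given those clusters, the column sums of the largest one are independent and uniform on $\{0,\dots,m_1\}$. Since each $b_{N,i}$ sums to one, the product has conditional mean at most $\{(N+1)/(m_1+1)\}^p\le(N/m_1)^p$. Now apply (2). ∎

## Appendix C. Dimension Beyond $\log N$

### C.1 Proof of Theorem 1

Throughout this appendix, $p/\ell\to\infty$ and, after passing to a subsequence, $p/N\to\gamma\in[0,\infty]$. Write
$$L(\{n\})=\exp(-p\bar\Delta-X_n).$$
The $X_n$ are centered, and $\mathbb EX_n^2\le Cp\bar\Delta$ by (1). Let $\mathcal S_s$ be the family of partitions with $s$ singletons and one cluster of size $N-s$.

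**Lemma 3.** *Suppose $\liminf\theta_N>1$. The partitions outside $\bigcup_{s\le N-N/\ell}\mathcal S_s$ are negligible. For large $N$ and $1\le s\le N-N/\ell$,*
$$\mathbb E[1_{\mathcal A_1}W(\mathcal S_s)]\le C\,2^{-s}\epsilon_N,$$
*where $\epsilon_N\le1$. If $\liminf p\Delta/\ell>1$, then $\epsilon_N\to0$.*

**Lemma 4.** *If $\gamma<\infty$ and $\limsup p\Delta/\ell<1$, then $W(\mathcal S_s)\to(\alpha e^\gamma)^s/s!$ for every fixed $s$.*

*Proof of Theorem 1.* Part (ii) is immediate from Lemma 3. In (iii), $\theta_N=(2N/p)(1+p\bar\Delta/\ell)<4N/p$ eventually, so $p<4N$. Lemma 4 gives the limit of each $W(\mathcal S_s)$, and Lemma 3 controls the remaining partitions. Normalizing gives the Poisson law.

In (i), we eventually have $p>2N$ and $N\bar\Delta<\ell/2$. Merging the singletons in a set $B$ of size $m$ multiplies the posterior weight by
$$V(B)=\alpha^{1-m}(m-1)!\,L(B)\exp\Big(mp\bar\Delta+\sum_{n\in B}X_n\Big).$$
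The posterior odds of $K<N$ against $K=N$ are at most $\exp\{\sum_{|B|\ge2}V(B)\}-1$. We show that this sum tends to zero.

We have $\sum_nX_n^2=O_P(p\ell)$, and $m/\log^2m\le CN/\ell^2$ for $2\le m\le N$. Hence Cauchy–Schwarz gives, uniformly over $|B|=m\ge2$,
$$\Big|\sum_{n\in B}X_n\Big|=O_P(\sqrt{mp\ell})=o_P(1)\,p\log m.$$
Also $\binom Nm(m-1)!\le N^m$, and
$$m(\ell+p\bar\Delta)=\frac{m\ell}N\cdot\frac{p\,\theta_N}2.\tag{6}$$

By Lemma 1(b), Markov's inequality and a union bound over $2^N\le2^{p/2}$ sets, w.h.p. $L(B)\le(C/m)^{p/2}$ for all $B$ with $m\ge2$. Since $m\ell/N\le\log m$ for $3\le m\le N$, it follows that
$$\sum_{|B|=m}V(B)\le\exp\Big\{Cp-\frac p2\big(1-\theta_N-o_P(1)\big)\log m\Big\}.$$
For a large constant $m_0$, this is w.h.p. at most $e^{-p}$ for all $m>m_0$.

For $2\le m\le m_0$, Lemma 1(b) gives $L(B)\le\rho^p$ for all such sets, except with probability $O(N^{m_0}\rho^{p/2})$. Moreover, (6) is $o(p)$. These sizes therefore contribute at most $\rho^pe^{o_P(p)}$. The whole sum tends to zero. ∎

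### C.2 Proofs of Auxiliary Lemmas for Theorem 1

*Proof of Lemma 3.* Let $s$ denote the number of singletons in a partition.

**Step 1: partitions with $s>N-N/\ell$.** For $T\subset[N]$, let $Z(T)$ be the sum of $\prod_B\alpha(|B|-1)!L(B)$ over partitions of $T$. If $|T|<N/\ell$, then $\mathbb EZ(T)\le(\alpha+N)^{N/\ell}\le e^{2N}$. So w.h.p. the sum of all these $Z(T)$ is at most $e^{4N}$.

Take $T$ to be the union of the non-singleton clusters, and use Lemma 1(a) for the denominator of $W$. The partitions in this step satisfy
$$\log W\le\frac{p\ell}2+C(N+p)-N\ell-(1-1/\ell)Np\bar\Delta+\sum_n|X_n|.$$
The last term is $O_P(N\sqrt{p\bar\Delta})=o_P(N\ell+Np\bar\Delta)$. Since $N\ell+Np\bar\Delta=p\ell\theta_N/2$ and $\liminf\theta_N>1$, the bound tends to $-\infty$.

**Step 2: bounds on $q_m$.** For $\lambda>0$, we have $q_m\le(N^m\ell)^\lambda\,\mathbb E_{Q_m}L(B)^{-\lambda}$. Take $\lambda=100/m$ and use $b_{m,i}(t)\le e^{-2m(t/m-a_i^*)^2}$. Each column contributes at most
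$$(m+1)^{100/m}\Big(\frac1{m+1}+\sqrt{\frac\pi{200}}\Big),$$
which is below $1/5$ for all $m$ at least some constant $m_0$. Thus $q_m\le N^{200}5^{-p}\le4^{-p}$ for $m\ge m_0$.

For $m<m_0$, take $\lambda=\frac12$ and use $\mathbb E_{Q_m}L^{-1/2}=\mathbb EL^{1/2}$ with Lemma 1(b). Altogether, for some $\rho_1<1$,
$$q_m\le\rho_1^p\quad(m\ge2),\qquad q_1\le Ne^{-p\Delta/C}.\tag{7}$$
Under $Q_1$, $\log L$ has mean $p\Delta$ and variance at most $Cp\Delta$. By Chebyshev's inequality, $q_1\to0$ if $\liminf p\Delta/\ell>1$.

**Step 3: additional non-singleton clusters.** Let $s\le N-N/\ell$ and $J=\sum_{m\ge2}M_m$. We claim that, for some $\rho_2<1$,
$$\Big(\frac{N-s}{m_1}\Big)^{p+1}\prod_{m\ge2}q_m^{M_m}\le\rho_2^{pJ}.\tag{8}$$
Choose a constant $m_*$ with $(1+m_0/m_*)\rho_1<1$.

If $m_1\ge m_*$, use $(N-s)/m_1\le\prod_{m\ge2}(1+m/m_1)^{M_m}$. A cluster with $m\ge m_0$ contributes at most $2^{p+1}4^{-p}$. A smaller one contributes at most $(1+m_0/m_*)^{p+1}\rho_1^p$.

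If $m_1<m_*$, then $J+1\ge N/(\ell m_*)\to\infty$. In that case $\{(N-s)/m_1\}^{p+1}\le(J+1)^{2p}\le\rho_1^{-pJ/2}$. This proves (8).

Put
$$\beta_s=\Big(\frac N{N-s}\Big)^{p+1}\frac{(\alpha q_1)^s}{s!}.$$
By (5), $\mathbb E[1_{\mathcal A_1}W(\mathcal S_s)]\le\beta_s$. By (5) and (8), the partitions with $s$ singletons and $J\ge1$ contribute at most $\beta_s\{\exp(\alpha H_N\rho_2^p)-1\}$, which is $o(1)\beta_s$. As $\beta_0=1$, it remains to show $\beta_s\le C2^{-s}\epsilon_N$ for $s\ge1$.

**Step 4: summing over singletons.** Suppose $\gamma<\infty$. The first factor of $\beta_s$ is at most $e^{Cs}$ for $s\le N/2$, and at most $\ell^{Cs}$ for $N/2<s\le N-N/\ell$. Since $s!\ge(s/e)^s$, both ranges give $\beta_s\le C2^{-s}q_1$. Take $\epsilon_N=q_1$.

Suppose $\gamma=\infty$. Then $\liminf\theta_N>1$ forces $\Delta\ge\bar\Delta\ge\ell/(2N)$ eventually, so (7) gives $q_1\le e^{-p\ell/(CN)}$. By convexity, $\log\{N/(N-s)\}\le2(s/N)\log\ell$ for $s\le N-N/\ell$. Thus $\beta_s\le(\alpha\epsilon_N)^s/s!$, with
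$$\epsilon_N=\exp\{-(p/N)(\ell/C-4\log\ell)\}\to0.\qquad∎$$

*Proof of Lemma 4.* Put $\hat a_i=t_i/N$. W.h.p., $\max_i|\hat a_i-a_i^*|\le\ell/\sqrt N$. For $|S|=s$, let $k_i=t_i(S)$ and write $(x)_k$ for the falling factorial. The likelihood ratio for splitting $S$ into singletons is
$$R_S=\prod_i\frac{(N+1)_s}{2^s(t_i)_{k_i}(N-t_i)_{s-k_i}},$$
and $W(\mathcal S_s)=(1+o(1))(\alpha/N)^s\sum_{|S|=s}R_S$.

Expanding the falling factorials gives, uniformly in $S$,
$$\log\frac{R_S}{\prod_{n\in S}R_{\{n\}}}=\frac1N\sum_{\{n,n'\}\subset S}\sum_i\Big[\frac{y_i^{(n)}y_i^{(n')}}{a_i^*}+\frac{(1-y_i^{(n)})(1-y_i^{(n')})}{1-a_i^*}-1\Big]+O\Big(\frac{p\ell}{N^{3/2}}\Big).$$
The bracketed terms are bounded, centered and independent over $i$. By Hoeffding's inequality, w.h.p. every inner sum is $O(\ell\sqrt p)$. So the right side tends to zero uniformly.

Next, $R_{\{n\}}=(1+1/N)^p\Lambda_n$, where $\Lambda_n=2^{-p}/P_{\hat{\mathbf a}}(\mathbf y^{(n)})$. It suffices to prove
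$$\frac1N\sum_n\Lambda_n\to1,\qquad\frac1N\max_n\Lambda_n\to0,\tag{9}$$
because (9) implies $N^{-s}\sum_{|S|=s}\prod_{n\in S}\Lambda_n\to1/s!$.

Condition on $\mathbf t=(t_i)$. Each row then has law $P_{\hat{\mathbf a}}$, so $\mathbb E[\Lambda_n\mid\mathbf t]=1$. Choose $\epsilon>0$ with $\limsup p\Delta/\ell<1-2\epsilon$, and put $T=N^{1-\epsilon}$.

The quantity $\mathbb E[\Lambda_n1\{\Lambda_n>T\}\mid\mathbf t]$ is the probability of $\Lambda_n>T$ for a uniformly distributed row. For such a row, $\log\Lambda_n$ has mean $\sum_i\mathrm{kl}(\frac12,\hat a_i)$ and variance at most $C$ times this mean. Since $\sum_i(\hat a_i-a_i^*)^2=O_P(1)$, Taylor expansion, Cauchy–Schwarz and (1) show that the mean is $p\Delta+O_P(\sqrt\ell)$. Chebyshev's inequality therefore gives
$$\mathbb E[\Lambda_n1\{\Lambda_n>T\}\mid\mathbf t]\to0.$$

Given $\mathbf t$, the columns are independent uniform permutations of fixed binary vectors. Such arrays are negatively associated: nondecreasing functions of disjoint sets of entries have nonpositive covariance (Joag-Dev and Proschan, 1983). After complementing the columns with $\hat a_i>\frac12$, the variable $\min(\Lambda_n,T)$ is a nondecreasing function of row $n$. Its average over $n$ thus has conditional variance at most $T/N\to0$. Together with the last display, this proves (9). ∎

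## Appendix D. Logarithmic Dimension

### D.1 Proofs of Theorem 2 and Corollary 1

Throughout this appendix, $p/\ell\to c<\infty$ and $\kappa=\kappa(c)$. The function $\psi$ is convex, nonnegative on $[1,2]$, and satisfies $\psi(1)=0$ and $\psi'(1)=\Delta_F+d_\infty$. Hence $\kappa\le\frac12$. If $c<c_\infty$, the function maximized in the definition of $\kappa$ has positive slope at $1$. Then $\kappa>0$, and the maximum is attained at some $r\in(1,2]$, which we fix.

**Lemma 5.** *For every $\epsilon>0$, the partitions outside*
$$\mathcal G_\epsilon=\{K\le\ell^3,\ N-m_1\le N^{1/2+\epsilon}\}$$
*are negligible.*

**Lemma 6.** *(a) If $c<c_k$ with $k\ge1$, then $W(\mathbf M)\to\nu(\mathbf M)$ for each fixed $\mathbf M$ supported on $[k]$.*

*(b) If $c<c_\infty$ and $0<\epsilon<\kappa$, then w.h.p. $\sum_{\mathcal Z}W(\mathcal Z)\ge N^{\alpha(\kappa-\epsilon)}/C$.*

**Lemma 7.** *If $c<c_\infty$ and $0<\epsilon<1$, the partitions with $\sum_{m>N^{\kappa+\epsilon}}M_m>\epsilon\ell$ are negligible.*

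*Proof of Theorem 2.* By Lemma 5, we may restrict attention to $\mathcal G_{1/4}$. There the factor $(N/m_1)^{p+1}$ in (5) is at most $2$.

In (ii), we have $c(\Delta_F+d_{k+1})>1$. Lemma 1(c) and Hoeffding's inequality give $\sup_{m>k}q_m\le e^{-p/C}$. By (5), the partitions having $M_m>0$ for some $m>k$ contribute at most
$$2e^{\alpha H_k}\{\exp(\alpha H_Ne^{-p/C})-1\}\to0$$
to $\mathbb E[1_{\mathcal A_1}W]$. Each remaining $\mathbf M$ contributes at most $2\nu(\mathbf M)$, which is summable, and $W(\mathbf M)\to\nu(\mathbf M)$ by Lemma 6(a). Normalizing gives the independent Poisson laws. For $k=0$, only $\mathbf M=\mathbf 0$ remains.

In (i), fix $\delta>0$ and take $\epsilon$ small. By Lemma 7, we may also assume that at most $\epsilon\ell$ non-largest clusters exceed size $N^{\kappa+\epsilon}$. Put $\lambda=\alpha H_{\lfloor N^{\kappa+\epsilon}\rfloor}$. By (5), the remaining partitions with $|K/\ell-\alpha\kappa|>\delta$ contribute at most
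$$2\sum_{j\le\epsilon\ell}\frac{(\alpha H_N)^j}{j!}\sum_{j':\,|j'-\alpha\kappa\ell|\ge\delta\ell/2}\frac{\lambda^{j'}}{j'!}\le N^{\epsilon\log(e\alpha/\epsilon)+\alpha(\kappa+\epsilon)-I+o(1)}.$$
Here the Poisson tail bounds supply $I>0$, which depends on $\delta$ and $\alpha$ but not on small $\epsilon$. Divide by the bound in Lemma 6(b). The ratio tends to zero once $\epsilon\log(e\alpha/\epsilon)+2\alpha\epsilon<I$. ∎

*Proof of Corollary 1.* Along a subsequence, either $p/\ell\to\infty$ or the conditions of this appendix hold. The first claim of (i) is Theorem 1(i), since its hypothesis forces $p>2N$. The second follows from Lemma 3 or Lemma 5. In (ii), (1) gives $\theta_N\to\infty$, so Theorem 1(ii) or Theorem 2(ii) with $k=0$ applies. ∎

### D.2 Proofs of Auxiliary Lemmas for Theorem 2

Put $\tau=\sqrt N\ell^2$ and $\xi_i^{(n)}=y_i^{(n)}-a_i^*$. Let $\mathcal A_2$ be the event that
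$$\Big|\sum_n\xi_i^{(n)}\Big|\le\tau\quad\text{and}\quad\Big|\sum_n\xi_i^{(n)}\xi_{i'}^{(n)}\Big|\le\tau\qquad\text{for all }i\ne i'.$$
It holds w.h.p. by Hoeffding's inequality.

Under $Q_{\mathcal Z}$, let $\mathbf a_j$ be the parameter of the cluster of size $m_j$, and put $\mathbf x_j=\mathbf a_j-\mathbf a^*$. Given the parameters, the statistics above have means
$$\sum_jm_jx_{j,i}\qquad\text{and}\qquad\sum_jm_jx_{j,i}x_{j,i'}.\tag{10}$$
If any of these exceeds $2\tau$ in absolute value, then $\mathcal A_2$ has conditional probability at most $2e^{-\ell^4/2}$. Such terms contribute $o(1)$ after summing (4) over all partitions, because $(C\sqrt N)^p=e^{O(\ell^2)}$.

When $c<c_\infty$, we also need a notion of a typical parameter. Put $L_{\mathbf a}=P_{\mathbf a}/P^*$ and
$$\Phi_{\mathbf a}(r)=\log\mathbb EL_{\mathbf a}^r=\sum_i\varphi_r(a_i,a_i^*).$$
The function $\varphi_r$ and its first two derivatives in $r$ are uniformly bounded for $r\in[1,2]$. Call $\mathbf a$ *$\epsilon'$-typical* if
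$$|\Phi_{\mathbf a}(r)-c\psi(r)\ell|\le\epsilon'\ell,\qquad|\Phi'_{\mathbf a}(r)-c\psi'(r)\ell|\le\epsilon'\ell.$$
By Hoeffding's inequality and $p=O(\ell)$, a uniform $\mathbf a$ is atypical with probability at most $N^{-\zeta}$, for some $\zeta=\zeta(\epsilon')>0$.

*Proof of Lemma 5.* By (3) with $z=2$ and (4), the partitions with $K>\ell^3$ have expected $W$ at most $e^{O(\ell^2)}2^{-\ell^3}\to0$. All others have $m_1\ge N/\ell^3$. It suffices to show that those with $m_2>N^{1/2+\epsilon/2}$ are negligible.

Condition on $\mathbf x_j$ for $j\ge3$, and change variables to
$$\bar x_i=\frac{m_1x_{1,i}+m_2x_{2,i}}{m_1+m_2},\qquad\tilde x_i=x_{1,i}-x_{2,i}\in[-1,1].$$
The Jacobian has absolute value one, so the joint density is at most one. Also
$$m_1x_{1,i}x_{1,i'}+m_2x_{2,i}x_{2,i'}=(m_1+m_2)\bar x_i\bar x_{i'}+\frac{m_1m_2}{m_1+m_2}\tilde x_i\tilde x_{i'}.$$

Suppose all the means in (10) lie in $[-2\tau,2\tau]$. Then each $\bar x_i$ is confined to an interval of length $4\tau/m_1$. Given the $\bar x_i$, each product $\tilde x_{2k-1}\tilde x_{2k}$ is confined to an interval of length $h=8\tau/m_2$. The subset of $[-1,1]^2$ allowed by one such constraint has area at most
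$$\int_{-1}^1\min(2,h/|x|)\,dx\le4\sqrt{2h}.$$
The parameters therefore satisfy all the constraints with probability at most $2(4\tau/m_1)^p(4\sqrt{2h})^{\lfloor p/2\rfloor}$. By (3) and (4), these partitions contribute at most
$$CN^\alpha(C\ell^5)^p(C\ell N^{-\epsilon/4})^{\lfloor p/2\rfloor}+o(1)$$
to $\mathbb E[1_{\mathcal A_2}W]$. This tends to zero because $p\to\infty$. ∎

*Proof of Lemma 6.* **Step 1: reduction to a detection problem.** Let $|S|=s\le N^{1/2-\epsilon'}$ for a fixed $\epsilon'>0$, and put $k_i=t_i(S)$. On $\mathcal A_2$, uniformly in $S$,
$$\frac{L([N])}{L([N]\setminus S)}=\prod_i\frac{(t_i)_{k_i}(N-t_i)_{s-k_i}}{(N+1)_s(a_i^*)^{k_i}(1-a_i^*)^{s-k_i}}=e^{O(ps\tau/N)}=1+o(1).$$
By (2), it follows that uniformly over $\sum_mmM_m\le N^{1/2-\epsilon'}$,
$$W(\mathbf M)=(1+o(1))\,\nu(\mathbf M)\,U(\mathbf M).\tag{11}$$
Here $U(\mathbf M)$ is the average of $\prod_BL(B)$ over all placements of disjoint sets with the sizes listed in $\mathbf M$. It is the likelihood ratio of a *planted* law, in which these sets are placed at random and drawn from $Q_{|B|}$, while all other rows are drawn from $P^*$.

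Let $\mathrm{tv}(m,n)$ be the total variation distance between $(P^*)^n$ and the law with one set of size $m$ planted among $n$ rows. Remove the planted sets one at a time. At each step, the two laws compared arise by inserting the other planted sets into $n\ge N/2$ rows, with or without the set being removed. The triangle and data processing inequalities give
$$\mathbb E|U(\mathbf M)-1|\le2\sum_mM_m\sup_{N/2\le n\le N}\mathrm{tv}(m,n).\tag{12}$$

**Step 2: fixed sizes.** Let $m\le k$, and choose $\epsilon''>0$ with $c(\Delta_F+d_m)<1-\epsilon''$. Let $\tilde L(B)$ equal $L(B)$ if $L(B')\le N^{(1-\epsilon'')|B'|}$ for all nonempty $B'\subset B$, and zero otherwise. By Lemma 1(c), these constraints hold with $Q_m$-probability tending to one. Thus $\mathbb E[L(B)-\tilde L(B)]\to0$.

Suppose $B'=B_1\cap B_2$ has size $j\ge1$. Conditioning on $\mathbf y^{B'}$, and using $\mathbb E[L(B_1)\mid\mathbf y^{B'}]=L(B')$, gives
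$$\mathbb E[\tilde L(B_1)\tilde L(B_2)]\le\mathbb E\big[L(B')^2\,1\{L(B')\le N^{(1-\epsilon'')j}\}\big]\le N^{(1-\epsilon'')j}.$$
Such pairs form a fraction $O(N^{-j})$ of all pairs, and disjoint pairs are independent. So the average of $\tilde L(B)$ has vanishing variance, and $\mathrm{tv}(m,n)\to0$ uniformly in $n$. With (11) and (12), this proves (a).

**Step 3: growing sizes.** Let $m\le N^{\kappa-\epsilon}$, and condition on an $(\epsilon/2)$-typical parameter $\mathbf a$ for the planted set. To place the set, divide the $n$ rows at random into $m$ groups of size at least $N/(4m)$, and choose one row uniformly from each group. Revealing the groups can only increase total variation.

In a group of size $g$, the likelihood ratio is the mean $\bar L$ of $g$ independent copies of $L_{\mathbf a}$. For independent centered variables and $r\in[1,2]$, von Bahr and Esseen (1965) proved $\mathbb E|\sum_jY_j|^r\le2\sum_j\mathbb E|Y_j|^r$. Since $(\sqrt x-1)^2\le|x-1|^r$, the squared Hellinger distance in one group satisfies
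$$\mathbb E(\sqrt{\bar L}-1)^2\le2g^{1-r}\,\mathbb E|L_{\mathbf a}-1|^r\le4g^{1-r}e^{\Phi_{\mathbf a}(r)}.$$
Sum over the groups and use $r\kappa=r-1-c\psi(r)$. The total is at most
$$Cm^rN^{1-r+c\psi(r)+\epsilon/2}\le CN^{-\epsilon/2}.$$
Hence $\mathrm{tv}(m,n)\le N^{-\zeta}+CN^{-\epsilon/4}$.

Now consider all $\mathbf M$ supported on $m\le N^{\kappa-\epsilon}$ with $\sum_mM_m\le\ell^2$. Since $\kappa\le\frac12$, (11) applies, and (12) tends to zero uniformly. Their total $W$ is therefore
$$(1+o_P(1))\sum\nu(\mathbf M)=(1+o_P(1))\exp\big(\alpha H_{\lfloor N^{\kappa-\epsilon}\rfloor}\big).$$
The last equality holds because a Poisson variable with mean $O(\ell)$ exceeds $\ell^2$ with vanishing probability. This proves (b). ∎

*Proof of Lemma 7.* **Step 1: a test for each typical parameter.** Put $v=1+c\psi(r)-cr\psi'(r)$. The function maximized in the definition of $\kappa$ has derivative $v/r^2$ at $r$. So $v\ge0$, and $v=0$ unless $r=2$. Convexity of $\psi$ gives $v\le1$. Consequently,
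$$c\psi(r)-c(r-1)\psi'(r)=\frac{r-1}rv-\kappa=\frac v2-\kappa.$$

Take $\epsilon'=\epsilon/20$. For an $\epsilon'$-typical $\mathbf a\in(0,1)^p$, define the halfspace
$$E_{\mathbf a}=\{\mathbf u\in\{0,1\}^p:\ \log L_{\mathbf a}(\mathbf u)\ge\Phi'_{\mathbf a}(r)-\epsilon'\ell\}.$$
Markov's inequality for $L_{\mathbf a}^r$ gives the first bound below:
$$P^*(E_{\mathbf a})\le N^{v-1+\epsilon/4},\qquad P_{\mathbf a}(E_{\mathbf a})\ge N^{v/2-\kappa-\epsilon/4}.\tag{13}$$
For the second, consider the tilted law $e^{-\Phi_{\mathbf a}(r)}L_{\mathbf a}^rP^*$. Under it, $\log L_{\mathbf a}$ has mean $\Phi'_{\mathbf a}(r)$ and variance $O(p)$. It thus lies within $\epsilon'\ell$ of its mean with probability at least $\frac12$. Changing measure gives
$$P_{\mathbf a}(E_{\mathbf a})\ge\tfrac12\exp\{\Phi_{\mathbf a}(r)-(r-1)(\Phi'_{\mathbf a}(r)+\epsilon'\ell)\},$$
which implies the second bound.

Let $\mathcal A_3$ be the event that every halfspace $E$ with $P^*(E)\le N^{v-1+\epsilon/4}$ contains at most $NP^*(E)+N^{v/2+\epsilon/4}$ observations. By Bernstein's inequality, a given $E$ violates this with probability at most $\exp(-N^{\epsilon/4}/3)$. Halfspaces have Vapnik–Chervonenkis dimension $p+1$, so they cut out at most $(2^p+1)^{p+1}=e^{O(\ell^2)}$ subsets of the cube (Sauer, 1972). Hence $\mathcal A_3$ holds w.h.p.

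**Step 2: large clusters must be atypical.** Choose $0<\delta\le\epsilon/8$ with $2\delta c<\zeta\epsilon$, where $\zeta=\zeta(\epsilon')$. By Lemma 5, it suffices to treat $\mathcal Z\in\mathcal G_\delta$. Call a non-largest cluster *large* if its size exceeds $N^{\kappa+\epsilon}$. Under $Q_{\mathcal Z}$, condition on the parameters.

If $\|\mathbf x_1\|_\infty>N^{-1/2+2\delta}$, then one of the first means in (10) exceeds $2\tau$ in absolute value. So $\mathcal A_2$ has conditional probability at most $2e^{-\ell^4/2}$.

Suppose instead that $\|\mathbf x_1\|_\infty\le N^{-1/2+2\delta}$ and that some large cluster $j$ has a typical parameter. Put $E=E_{\mathbf a_j}$. Pointwise, $P_{\mathbf a_1}\ge(1-C\ell N^{-1/2+2\delta})P^*$. By (13) and $v\le1$, the expected number of observations in $E$ is at least
$$m_1P_{\mathbf a_1}(E)+m_jP_{\mathbf a_j}(E)\ge NP^*(E)-N^{v/2+5\epsilon/8}+N^{v/2+3\epsilon/4}.$$
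This exceeds the limit imposed by $\mathcal A_3$ by at least $\frac12N^{v/2+3\epsilon/4}$, and that limit is at most $2N^{v+\epsilon/4}$. By the Chernoff lower tail bound, $\mathcal A_3$ has conditional probability at most $\exp(-N^{\epsilon/4})$.

In the only remaining case, $\|\mathbf x_1\|_\infty\le N^{-1/2+2\delta}$ and every large cluster has an atypical parameter. The parameters are independent. With more than $\epsilon\ell$ large clusters, this case has probability at most $(2N^{-1/2+2\delta})^pN^{-\zeta\epsilon\ell}$. By (3) and (4), the partitions in question contribute at most
$$CN^\alpha(CN^{2\delta})^pN^{-\zeta\epsilon\ell}+o(1)=\exp\{(2\delta c-\zeta\epsilon+o(1))\ell^2\}+o(1)$$
to $\mathbb E[1_{\mathcal A_2\cap\mathcal A_3}W]$. This tends to zero. ∎
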